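# Paced Optimistic Flows – Logarithmic and Bounded Regret for Stochastic Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing and scheduling in a multi-hop, multi-commodity queueing network whose edge costs must be learned from noisy feedback on the edges in use. Chadaga and Modiano obtained $O(\sqrt T\log T)$ regret against a controller that knows the costs and all future arrivals. We show that polynomial regret is the exception. For every cost vector, and for all arrival rates outside finitely many hyperplanes, our policy has $O(\log T)$ regret. If an arbitrarily small transmission yields an observation, as their model permits, the regret is $O(1)$. The worst-case regret is $O(\sqrt T)$ in both cases, and neither capacity slack nor a large backlog penalty is needed. With a single source-destination pair, we obtain $O(\log T)$ regret at every arrival rate. Finally, we show that the logarithm is necessary for policies that send whole packets, and that two sources can already force $\Omega(\sqrt T)$ regret at an exceptional rate.

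## I. Introduction

A network controller must deliver randomly arriving traffic and keep the cost of doing so low. Backpressure [2] and drift-plus-penalty control [3] work without knowledge of the arrival rates, but the latter needs the edge costs. When a cost can be observed only by using its edge, the controller also faces a bandit problem [4].

Chadaga and Modiano [1] formulated this problem for multi-hop, multi-commodity networks. Their Drift Plus Optimistic Penalty (DPOP) policy has $O(\sqrt T\log T)$ regret, provided that the arrival rates are interior to the stability region and that undelivered packets carry a large enough penalty. We know of no better published bound for this problem. Their analysis balances a cost term $T/\nu$ against a backlog of order at least $\nu$, so it cannot go below $\sqrt T$ even when the costs are known.

Faster rates are known in neighboring models. Logarithmic or polylogarithmic regret is achievable in single-hop queueing systems [5], [6] and in semi-bandits without queues [7]. For bandits with knapsacks, [8] and [9] obtain logarithmic regret under nondegeneracy assumptions by steering resource levels toward targets. With known objectives, the local geometry of a static program yields small backlogs in networks [10] and constant regret in dynamic matching [11]. These results do not cover multi-hop queues with unknown costs.

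In this paper, we separate queue control from learning. A pacing rule, which never looks at costs, turns the arrivals into a smooth demand. That demand is routed along an optimistic minimum-cost flow. Our contributions are the following.

- We prove $O(\log T)$ regret on every *regular* instance, meaning that the static optimal cost is differentiable at the arrival rates. Ties between routes are allowed. With the vanishingly small probes that the model of [1] admits, the regret is $O(1)$. On all instances it is $O(\sqrt T)$. Both provisos of [1] are removed.
- For a single source-destination pair, we prove $O(\log T)$ regret without regularity. This needs a benchmark bound sharper than the static one.
- We prove an $\Omega(\log T)$ lower bound for policies that send whole packets. We also give an irregular two-source instance on which every causal policy has $\Omega(\sqrt T)$ regret, even with full statistical knowledge.

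Section II gives the model and Section III the static bound. Section IV describes the policy, Section V bounds its regret, and Section VI gives the lower bounds. Section VII concludes.

## II. Problem Formulation

*a) Network and Traffic Model:* The network is a directed graph $G=(\mathcal N,\mathcal E)$ with $K$ nodes. Edge $e$ has capacity $u_e>0$, and $U:=\sum_e u_e$. A *class* $s=(i,k)$, $i\ne k$, consists of the packets at node $i$ with destination (commodity) $k$. The arrivals $a_s(t)\in[0,a_{\max}]$, $t=1,\dots,T$, are independent across classes and i.i.d. over time, with unknown means $\lambda_s$. The horizon $T\ge4$ is known. We do not assume that $\lambda$ lies in the stability region.

For a flow $x=(x_{ek})$ and $s=(i,k)$, let $\mathrm{out}_s(x)$ and $\mathrm{in}_s(x)$ be the commodity-$k$ flow out of and into $i$. Commodity $k$ never uses an edge leaving $k$.

In slot $t$, the policy plans transmissions $\mu_{ek}(t)\ge0$ with $\sum_k\mu_{ek}(t)\le u_e$. The actual transmissions $0\le\tilde\mu(t)\le\mu(t)$ satisfy $\mathrm{out}_s(\tilde\mu(t))=\min\{Q_s(t),\mathrm{out}_s(\mu(t))\}$, and dummy packets make up the difference. The queues start empty and obey
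$$Q_s(t+1)=Q_s(t)-\mathrm{out}_s(\tilde\mu(t))+\mathrm{in}_s(\tilde\mu(t))+a_s(t).\tag{1}$$

*b) Cost Structure:* Edge $e$ has an unknown cost $c_e\in[0,C_{\max}]$ per packet. Each undelivered packet costs a known amount $C_B\ge0$. The total cost of policy $\pi$ is
$$C^\pi(T):=\sum_{t=1}^T\sum_{e,k}c_e\mu_{ek}(t)+C_B\sum_sQ_s(T+1).\tag{2}$$
If $\sum_k\mu_{ek}(t)>0$, the policy observes $c_e+\eta_e(t)$. The noise has mean zero and is $\sigma$-sub-Gaussian for a known $\sigma>0$. It is independent across slots and independent of the arrivals.

A *causal* policy uses only past arrivals, past observations and its own randomness. Let $C^*(T)$ be the least cost achievable for the realized arrival sequence. The regret is
$$R^\pi(T):=\mathbb E[C^\pi(T)-C^*(T)].$$
This is the benchmark of [1]. The formal cost there counts only actual packets and reads the backlog one slot earlier. The benchmark never needs dummy packets, so our upper bounds also hold under that convention, up to an additive constant.

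The model grants an observation for a transmission of any positive size. To distinguish results that use this feature, we call $\pi$ a *packet policy* if its load on each edge $e$ is always either $0$ or at least $\min\{1,u_e\}$.

*Objective:* Find a causal policy whose regret on a fixed instance grows as slowly as possible in $T$.

Constants in $O(\cdot)$ may depend on the instance. We call a bound *uniform* if its constant depends only on the network, $a_{\max}$, $C_{\max}$, $C_B$ and $\sigma$. We write $y^\pm=\max\{\pm y,0\}$.

## III. Static Lower Bound on the Optimal Cost

We extend the static program of [1] by variables $z_s$ for undelivered traffic. Let $c(x,z):=\sum_{e,k}c_ex_{ek}+C_B\sum_sz_s$. For a real demand vector $b$, define
$$V(b):=\min_{x,z\ge0}\Big\{c(x,z):\ \mathrm{out}_s(x)-\mathrm{in}_s(x)+z_s=b_s^+\ \ \forall s,\quad \sum_kx_{ek}\le u_e\ \ \forall e\Big\}.\tag{3}$$
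This program is always feasible. Raising $b_s$ costs at most $C_B$ per unit, since we can raise $z_s$. Lowering $b_s$ never raises the cost, since we can remove flow from the paths that start at $s$. Hence $V$ is nondecreasing and $C_B$-Lipschitz in $\ell_1$. It is also convex and piecewise linear.

Call a class *random* if its arrivals are not almost surely constant, and let $\mathcal R$ be the set of random classes.

**Definition.** An instance is *regular* if $V$, as a function of $(b_s)_{s\in\mathcal R}$ with the other coordinates fixed at $\lambda_s$, is differentiable at $\lambda$. Equivalently, this function is affine near $\lambda$.

For any costs and any fixed nonrandom rates, regularity can fail only when $(\lambda_s)_{s\in\mathcal R}$ lies on one of finitely many hyperplanes. The optimal flow need not be unique.

**Theorem 1** *(Static Lower Bound).* Let $\bar a:=\frac1T\sum_ta(t)$. For every arrival sequence, $C^*(T)\ge TV(\bar a)$. Hence $\mathbb E[C^*(T)]\ge TV(\lambda)$. If the instance is irregular, then $\mathbb E[C^*(T)]\ge TV(\lambda)+\Omega(\sqrt T)$.

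*Proof:* Summing (1) shows that $x=\frac1T\sum_t\tilde\mu(t)$ and $z=Q(T+1)/T$ are feasible for demand $\bar a$. This gives the first claim, and Jensen's inequality gives the second. On an irregular instance there are distinct subgradients $p,p'\in\mathbb R^{\mathcal R}$ at $\lambda$, so
$$V(\bar a)\ge V(\lambda)+\tfrac12(p+p')\cdot(\bar a-\lambda)+\tfrac12|(p-p')\cdot(\bar a-\lambda)|.$$
The middle term has mean zero. Since $(p-p')\cdot a(t)$ has positive variance, the last term has mean $\Omega(T^{-1/2})$ by the central limit theorem. ∎

We therefore have $R^\pi(T)\le\bar R^\pi(T):=\mathbb E[C^\pi(T)]-TV(\lambda)$.

## IV. Paced Optimistic Flow Policy

On a regular instance, $V$ is affine near $\lambda$. Demand can then be moved between slots at no cost, as long as each slot's demand stays near $\lambda$. The Paced Optimistic Flow (POF) policy uses this freedom in three steps.

*a) Pacing:* Each class is treated separately, so we omit $s$. The rule chooses a demand $b(t)$ and keeps the surplus $S(t):=\sum_{t'\le t}(a(t')-b(t'))$ near a corridor that closes at the horizon. Safety stocks under periodic review are classical [12], and targets that shrink toward the horizon appear in [9].

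Let $\nu:=\lfloor\sqrt T\rfloor$ and $J:=2\nu-1$. For $j=1,\dots,J$, put
$$m_j:=\min\{j,2\nu-j\},\qquad r_j:=\min\{\nu,2\nu-j\}.$$
Divide time into $J$ frames of lengths $\ell_j=m_j$, except that $\ell_\nu=\nu+T-\nu^2$. Thus $m_j\le\ell_j\le3m_j$.

At the start of frame $j$, let $S_j$ be the surplus and $\hat\lambda_j$ the mean of the past arrivals, with $\hat\lambda_1=0$. Let $\chi_j=1$ if two different arrival values have been seen, and $\chi_j=0$ otherwise. Let $\tilde S_j$ be the point nearest to $S_j$ in the corridor
$$[h_j,H_j]:=[\chi_jm_j^{3/4},\ r_j^{3/2}].$$
Throughout frame $j$, the demand is
$$b(t):=\hat\lambda_j+y_j/\ell_j,\qquad\text{where } y_j:=S_j-\tilde S_j.\tag{4}$$
Negative values are allowed, since (3) uses $b^+$.

*b) Optimistic Flow:* Let $N_e(t)$ be the number of observations of edge $e$ before slot $t$, and let $\bar c_e(t)$ be their mean. Using a confidence radius of MOSS type [13], set
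$$\hat c_e(t):=\bar c_e(t)-\rho_{N_e(t)},\qquad\rho_n:=2\sigma\sqrt{\log(T/n)/n},\tag{5}$$
with $\hat c_e(t):=0$ if $N_e(t)=0$. The policy solves (3) with these costs.

*c) Batching:* The resulting flow is accumulated as credit and sent in full batches, as in Algorithm 1.

> **Algorithm 1: Paced Optimistic Flow policy $\pi_P$.**
>
> Start with credits $D_{ek}=0$. In each slot $t=1,\dots,T$:
> 1. Compute $b(t)$ by (4) and $\hat c(t)$ by (5).
> 2. Let $(x(t),z(t))$ be any optimal solution of (3) with demand $b(t)$ and edge costs $\hat c(t)$.
> 3. Add $x_{ek}(t)$ to $D_{ek}$ for all $e,k$.
> 4. On each edge $e$, if some $k$ has $D_{ek}\ge u_e$, choose one such $k$, plan $\mu_{ek}(t)=u_e$, and subtract $u_e$ from $D_{ek}$. Otherwise leave $e$ idle.

Every edge is either idle or fully used, so $\pi_P$ is a packet policy.

The *probing variant* $\pi_P^0$ differs in two ways. It sets $\rho_n=0$. On each edge that would be idle, it plans $u_e/T$ units of an arbitrary commodity and leaves the credits unchanged. Neither policy needs to know whether the instance is regular.

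## V. Regret Analysis

We first define a gap. Add slack variables to the capacity constraints of (3). An *elementary vector* is a nonzero vector of inclusion-minimal support in the kernel of the resulting constraint matrix. There are finitely many up to scaling. Each elementary vector $g$ has a nonzero flow part $g_x$, because the flow part determines the other coordinates. Define
$$\Delta:=\min\{c(g)/\|g_x\|_1:\ g\text{ elementary},\ c(g)>0\},$$
and put $\Delta:=1$ if the set is empty. The gap is always positive, and it does not depend on the demand or the capacities.

**Theorem 2** *(POF Regret).* For every $C_B\ge0$ and every $\lambda$, the following hold.

(a) On a regular instance,
$$R^{\pi_P}(T)\le\bar R^{\pi_P}(T)\le\frac{32(K+1)U\sigma^2}{\Delta}\log T+O(1).$$

(b) On a regular instance, $R^{\pi_P^0}(T)\le\bar R^{\pi_P^0}(T)=O(1)$.

(c) On all instances, both policies satisfy $R^\pi(T)\le\bar R^\pi(T)=O(\sqrt T)$ uniformly.

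*Proof of Theorem 2:* We split the cost into three components and bound each in a proposition. Define
$$W_s:=S_s(T)-\min_{0\le t\le T}S_s(t)=\max_{0\le\tau\le T}\sum_{t=\tau+1}^T(a_s(t)-b_s(t)).$$

**Lemma 1** *(Regret Decomposition).* For either variant, any demand sequence and every sample path,
$$C^\pi(T)\le\sum_tc(x(t),z(t))+C_B\sum_sW_s+O(1),\tag{6}$$
with a uniform constant. Hence $\bar R^\pi(T)\le R_1+R_2+R_3+O(1)$, where
$$R_1:=\sum_t\mathbb E[c(x(t),z(t))-V(b(t))],\quad R_2:=\sum_t\mathbb E[V(b(t))-V(\lambda)],\quad R_3:=C_B\sum_s\mathbb E[W_s].$$

These components measure the cost of learning, of variation in the demand, and of the mismatch between demand and arrivals.

**Proposition 1.** For any causal demand sequence, $\pi_P$ satisfies
$$R_1\le2(K+1)U\big(C_{\max}+16\sigma^2(\log T+2)/\Delta\big),$$
and $\pi_P^0$ satisfies $R_1\le2U(C_{\max}+8\sigma^2/\Delta)$. For both, $R_1=O(\sqrt T)$ uniformly.

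**Proposition 2.** Under (4), $R_2\le O(\sqrt T)$ uniformly, and $R_2\le O(1)$ on a regular instance.

**Proposition 3.** Under (4), $R_3=O(\sqrt T)$ uniformly, and $R_3=O(1)$ on every fixed instance.

Appendices A–C prove these four statements. Adding the bounds gives the theorem. ∎

Since $C^*(T)\le C^\pi(T)$, Theorems 1 and 2 determine exactly when the static bound is tight.

**Corollary 1.** The difference $\mathbb E[C^*(T)]-TV(\lambda)$ is $O(1)$ on regular instances and $\Theta(\sqrt T)$ on irregular ones.

Theorem 2 also controls the terminal backlog. Suppose that $V(\lambda)$ is unchanged when $C_B$ is lowered to some $C_B'\in[0,C_B)$. This holds if $\lambda$ is in the stability region and $C_B$ is large. Theorem 1 with penalty $C_B'$ then gives $(C_B-C_B')\sum_s\mathbb E[Q_s(T+1)]\le\bar R^\pi(T)$.

*Single Source-Destination Pair:* By Corollary 1, no comparison with $TV(\lambda)$ can beat $\sqrt T$ on an irregular instance. The true regret can nevertheless be much smaller. Suppose that only one known class $(o,d)$ has arrivals, and that $a_{\max}$ is known. Let
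$$\mathcal B:=\Big\{\sum_e\epsilon_eu_e:\ \epsilon_e\in\{-1,0,1\}\Big\}.$$
Choose the unit of traffic so that distinct points of $\mathcal B$ are at least $1$ apart. For integer capacities, one may simply use $\mathcal B=\mathbb Z$.

We replace (4) by a threshold rule. Let $h:=2a_{\max}^2\log T$ and $t_0:=\lceil5h\rceil$, and let $\bar a(t)$ be the mean of the first $t$ arrivals. Set $b(t)=0$ for $t\le t_0$, and let $\beta$ be a point of $\mathcal B$ nearest to $\bar a(t_0)$. For $t\ge t_0$, put $X(t):=\sum_{t_0<t'\le t}(a(t')-b(t'))$. As long as $|\bar a(t)-\beta|\le\sqrt{h/t}$, set
$$b(t+1):=\begin{cases}\beta-1&\text{if }X(t)<0,\\ \beta+1&\text{if }X(t)>h+1+(T-t)/2,\\ \beta&\text{otherwise.}\end{cases}\tag{7}$$
When this test first fails, start rule (4) afresh on the remaining slots. If fewer than four slots remain, use zero demand.

**Theorem 3** *(Single-Pair Regret).* With this pacing rule, $R^{\pi_P}(T)=O(\log T)$ on every single-pair instance, regular or not.

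The proof is in Appendix D.

## VI. Regret Lower Bounds

The logarithm in Theorem 2(a) is necessary for packet policies whenever some unused edge could have been worth using.

**Theorem 4** *(Cost of Learning).* Consider a regular instance with independent $N(0,\sigma^2)$ noise. Suppose that edge $e$ carries no flow in any optimal solution of (3) at $\lambda$, but that lowering $c_e$ by some $\kappa\in(0,c_e]$ strictly lowers $V(\lambda)$. If a causal packet policy has regret $O(T^\alpha)$ on the modified instance for some $\alpha<1$, then it has regret $\Omega(\log T)$ on the original instance.

The next result shows that regularity cannot be dropped from Theorem 2, and that Theorem 3 does not extend to two sources. Consider nodes $1,2,d,v$ with the following edges.

| Edge | Capacity | Cost |
|---|---|---|
| $(1,2)$ | 1 | 0 |
| $(2,d)$ | 2 | 0 |
| $(1,d)$ | 1 | 1/2 |
| $(i,v)$ and $(v,i)$ for $i\in\{1,2,d\}$ | 1 | 1 |

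All packets are destined to $d$. Arrivals are uniform on $\{1,3\}$ at node 1 and uniform on $\{0,2\}$ at node 2. The first three edges carry the mean traffic exactly. The edges at $v$ provide the capacity slack assumed in [1].

**Theorem 5** *(Cost of Causality).* On this instance, for every $C_B\ge1$, every causal policy has $R^\pi(T)=\Omega(\sqrt T)$. This holds even if the policy knows the costs and the arrival distributions.

Theorems 4 and 5 are proved in Appendices E and F.

## VII. Conclusion

On regular instances, queueing adds only a constant to the regret, and the remaining cost is that of learning the edges. This improves the $O(\sqrt T\log T)$ bound of [1] to $O(\log T)$ for packet policies and to $O(1)$ with small probes. Logarithmic regret holds at every rate for one source-destination pair, and it can fail with two sources.

Unlike DPOP, our policy is centralized and solves a linear program in each slot. Our bounds on the additive constants grow as $\lambda$ approaches an irregular point. It remains open exactly which irregular multi-source instances admit logarithmic regret.

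## Appendix A: Proof of Lemma 1 (Regret Decomposition)

At the end of every slot, the credits are nonnegative and $\sum_kD_{ek}\le Ku_e$. Indeed, if a batch is sent, the total credit does not increase in that slot. If none is sent, every credit is below $u_e$.

Probes add at most $u_e$ to edge $e$ over the whole horizon. The transmission cost is therefore at most $\sum_{t,e,k}c_ex_{ek}(t)+UC_{\max}$. Moreover, over any interval of slots, the sums of $\mu_{ek}$ and of $x_{ek}$ differ by at most $(K+1)u_e$.

Let $\tau$ be the last slot with $Q_s(\tau)\le\mathrm{out}_s(\mu(\tau))$. It exists because $Q_s(1)=0$. The queue is emptied in slot $\tau$, and all later planned departures are real. So, for any policy,
$$Q_s(T+1)\le U+a_{\max}+\sum_{t>\tau}\big[a_s(t)+\mathrm{in}_s(\mu(t))-\mathrm{out}_s(\mu(t))\big].\tag{8}$$
Replacing $\mu$ by $x$ changes the sum by at most $(K+1)U$. Also, $\mathrm{in}_s(x)-\mathrm{out}_s(x)=z_s-b_s^+\le z_s-b_s$. Thus
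$$Q_s(T+1)\le\sum_tz_s(t)+W_s+(K+2)U+a_{\max}.$$
Substituting in (2) gives (6). ∎

## Appendix B: Proof of Proposition 1

We first show that estimation errors below $\Delta/2$ cost nothing, whatever the demand. Clipping errors at the gap is a device used in [14]. Write $f_e:=\sum_kx_{ek}$.

**Lemma 2.** Let $(x,z)$ solve (3) with demand $b$ and arbitrary real edge costs $\hat c$. For $\delta\in[0,\Delta]$,
$$c(x,z)-V(b)\le2\sum_e\big[(c_e-\hat c_e-\delta/2)^+f_e+(\hat c_e-c_e-\delta/2)^+u_e\big].\tag{9}$$

*Proof:* Let $w$ be this solution together with its slack variables, and let $w^*$ be optimal for the true costs. We use the conformal decomposition theorem [15]: every vector of a subspace is a sum of elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of that vector. Apply it to $w-w^*$.

For each summand $g$, the coordinates of $w^*+g$ and $w-g$ lie between those of $w^*$ and $w$. Both points are therefore feasible, so $c(g)\ge0\ge\hat c(g)$. If $c(g)>0$, then $c(g)\ge\delta\|g_x\|_1$, and
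$$c(g)\le2\big(c(g)-\hat c(g)\big)-\delta\|g_x\|_1\le2\sum_{e,k}\big[(c_e-\hat c_e-\delta/2)^+g_{ek}^++(\hat c_e-c_e-\delta/2)^+g_{ek}^-\big].$$
The final bound is trivial if $c(g)=0$. Now sum over $g$. By sign agreement, $\sum_gg_{ek}^+\le x_{ek}$ and $\sum_gg_{ek}^-\le x^*_{ek}$. Since $\sum_kx^*_{ek}\le u_e$, we obtain (9). ∎

Fix an edge $e$. Let $M_n$ be the sum of the noise in its first $n$ observations, padded with zeros if fewer are made, and let $\epsilon_n:=M_n/n$. The decision to observe is made before the noise is drawn. Hence $\exp(\theta M_n-n\theta^2\sigma^2/2)$ is a supermartingale for every $\theta$, and
$$\mathbb P\Big[\max_{n\le N}M_n\ge y\Big]\le e^{-y^2/(2N\sigma^2)}\qquad(y>0).$$
The same bound holds for $-M_n$. In particular, for $\gamma>0$,
$$\sum_{n\ge1}\mathbb E(|\epsilon_n|-\gamma)^+\le\int_\gamma^\infty\sum_{n\ge1}2e^{-nv^2/(2\sigma^2)}\,dv\le\frac{4\sigma^2}{\gamma}.\tag{10}$$

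Let $Z:=\max_{1\le n\le T}(\epsilon_n-\rho_n)^+$. We bound its tail by the peeling argument of [13]. If $\epsilon_n-\rho_n\ge v>0$ with $2^j\le n<2^{j+1}$, then
$$M_n\ge2^jv+2\sigma\sqrt{2^j\,(\log(T/2^{j+1}))^+}.$$
The maximal inequality gives
$$\mathbb P[Z\ge v]\le\sum_{j\ge0}\frac{2^{j+1}}Te^{-2^jv^2/(4\sigma^2)}\le\frac4T\int_0^\infty e^{-yv^2/(4\sigma^2)}\,dy=\frac{16\sigma^2}{Tv^2}.\tag{11}$$

*Policy $\pi_P$.* The slots with $N_e(t)=n$ form an interval in which only the last slot can carry a batch. By the credit bound of Appendix A, $f_e(t)$ sums to at most $(K+1)u_e$ over this interval. After summing (9) over $t$, edge $e$ therefore contributes to $R_1$ at most
$$2(K+1)u_e\Big[C_{\max}+\sum_{n=1}^T\mathbb E(\rho_n+|\epsilon_n|-\delta/2)^+\Big]+2u_eT\,\mathbb E(Z-\delta/2)^+.$$

First take $\delta=\Delta$. Since $\rho_n\le2\sigma\sqrt{\log T/n}$, comparison with an integral gives $\sum_n(\rho_n-\Delta/4)^+\le16\sigma^2\log T/\Delta$. Inequality (10) with $\gamma=\Delta/4$ adds $16\sigma^2/\Delta$. By (11), $T\,\mathbb E(Z-\Delta/2)^+\le32\sigma^2/\Delta$. Summing over edges gives the stated bound.

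Next take $\delta=0$. We have $\sum_n\rho_n\le2\sigma\sqrt T\int_0^1\sqrt{\log(1/v)/v}\,dv=O(\sigma\sqrt T)$ and $\mathbb E|\epsilon_n|\le\sigma/\sqrt n$. By (11), $T\,\mathbb E[Z]\le8\sigma\sqrt T$. This gives the uniform bound.

*Policy $\pi_P^0$.* Here $N_e(t)=t-1$. Since $f_e\le u_e$, edge $e$ contributes at most $2u_e\big[C_{\max}+\sum_{n<T}\mathbb E(|\epsilon_n|-\delta/2)^+\big]$. Use (10) when $\delta=\Delta$, and $\mathbb E|\epsilon_n|\le\sigma/\sqrt n$ when $\delta=0$. ∎

## Appendix C: Proof of Propositions 2 and 3

**Lemma 3** *(Pacing).* For each class, rule (4) satisfies the following, with constants depending only on $a_{\max}$.

1. $S(T)$ and all $b(t)$ are bounded in absolute value.
2. $\sum_t\mathbb E|b(t)-\lambda|^{12}=O(1)$.
3. $\sum_t\mathbb E|b(t)-\lambda|=O(\sqrt T)$.
4. $\mathbb E[W]=O(\sqrt T)$.

For a nonrandom class, $\sum_t|b(t)-\lambda|\le2\lambda$ and $W\le\lambda$. For a random class, $\mathbb E[W]=O(1)$ with a constant depending on the arrival distribution.

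*Proof:* Write $\|\cdot\|$ for the $L^{12}$ norm. We will use
$$\mathbb E(Y-\theta)^+\le\|Y\|^{12}/\theta^{11}\qquad(\theta>0).\tag{12}$$
Let $\xi_j$ be the sum of $a(t)-\hat\lambda_j$ over frame $j$. Let $\zeta_j$ be the largest absolute value of its partial sums, and let $\Xi_i:=\max_{j\ge i}|\xi_i+\dots+\xi_j|$. With $S_{J+1}=S(T)$, rule (4) gives
$$S_{j+1}=\tilde S_j+\xi_j,\qquad\tilde S_1=y_1=0.\tag{13}$$

By the maximal form of Hoeffding's inequality, the largest absolute partial sum of $a(t)-\lambda$ over $N$ slots has norm $O(\sqrt N)$. At least $j^2/8$ slots precede frame $j\ge2$. Hence $\|\hat\lambda_j-\lambda\|=O(1/j)$ and $\|\ell_j(\hat\lambda_j-\lambda)\|=O(1)$ for all $j$. From frame $i$ onward there are at most $2r_i$ frames, each of length at most $3r_i$. Consequently,
$$\|\zeta_j\|=O(\sqrt{m_j}),\qquad\|\Xi_i\|=O(r_i).\tag{14}$$

*Claims 1 and 2.* For $j\ge2$, we have $m_j/2\le m_{j-1}\le2m_j$ and $0\le H_{j-1}-H_j\le3\sqrt{m_j}$. By (13), $-\zeta_{j-1}\le S_j\le H_{j-1}+\zeta_{j-1}$. Thus
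$$|y_j|\le\zeta_{j-1}+4m_j^{3/4}.$$
Since $\zeta_{j-1}\le6a_{\max}m_j$, the demands are bounded. Since $H_J=\ell_J=1$, we have $|S(T)|\le1+a_{\max}$. By (14), $\|b(t)-\lambda\|=O(m_j^{-1/4})$ in frame $j$. Claim 2 follows from $\sum_j\ell_jm_j^{-3}=O(1)$.

*Claim 3.* Consider a maximal run of frames in $\{2,\dots,J\}$ with $y_j\le0$, and let $i$ be the frame just before it. Either $i=1$ and $\tilde S_i=0$, or $y_i>0$ and $\tilde S_i=r_i^{3/2}$. If the run contains a frame with $y_j<0$, let $j$ be the last one. Then $\tilde S_j=h_j\le r_i$. By (13), the sum of $y^-$ over the run equals
$$h_j-\tilde S_i-(\xi_i+\dots+\xi_{j-1})\le r_i+\Xi_i-\tilde S_i.$$
Summing over runs,
$$\sum_jy_j^-\le\nu+\Xi_1+\sum_i(r_i+\Xi_i-r_i^{3/2})^+.$$
By (12) and (14), each term of the last sum has mean $O(1)$. Hence $\mathbb E\sum_jy_j^-=O(\nu)$. Also, $\sum_jy_j=\sum_j\xi_j-S(T)\le\Xi_1+O(1)$, so $\mathbb E\sum_j|y_j|=O(\nu)$. Adding $\sum_j\ell_j\mathbb E|\hat\lambda_j-\lambda|=O(\nu)$ proves the claim.

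*Claim 4 and random classes.* We have $S(0)=0$ and $S(1)\ge0$. In frame $j\ge2$, $S(t)$ is a convex combination of $S_j$ and $\tilde S_j$, plus a partial sum of $a-\hat\lambda_j$. With $\zeta_j':=\zeta_{j-1}+\zeta_j$, this gives
$$S(t)\ge\min\{h_{j-1},h_j\}-\zeta_j'\ge\tfrac12\chi_{j-1}m_j^{3/4}-\zeta_j'.$$
In particular, $\mathbb E[-\min_tS(t)]\le(\sum_j\mathbb E[\zeta_j'^2])^{1/2}=O(\sqrt T)$. Together with Claim 1, this proves Claim 4.

Since $\zeta_j'\le6ja_{\max}$, the same inequality gives
$$\mathbb E[-\min_tS(t)]\le\sum_{j\ge2}\mathbb E(\zeta_j'-\tfrac12m_j^{3/4})^++\sum_{j\ge2}6ja_{\max}\,\mathbb P[\chi_{j-1}=0].$$
By (12) and (14), the terms of the first sum are $O(m_j^{-9/4})$. For a random class, the probability that $N$ arrivals are all equal decays geometrically in $N$. Both sums are then $O(1)$.

*Nonrandom classes.* Here $h_j=0$ and $\xi_1=\lambda$. For $j\ge2$, we have $\hat\lambda_j=\lambda$ and $\xi_j=0$. It follows that $y_j\ge0$, $\sum_jy_j\le\lambda$ and $0\le S(t)\le\lambda$. This gives both bounds. ∎

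Proposition 3 is immediate from Lemma 3. The uniform bound of Proposition 2 follows from Claim 3 and the Lipschitz property of $V$.

On a regular instance, $V$ is Lipschitz and is affine near $\lambda$ in the random coordinates. So there are $p\in\mathbb R^{\mathcal R}$ and a finite $L$ such that, for all $b$,
$$V(b)-V(\lambda)\le\sum_{s\in\mathcal R}\big[p_s(b_s-\lambda_s)+L|b_s-\lambda_s|^{12}\big]+C_B\sum_{s\notin\mathcal R}|b_s-\lambda_s|.$$
Sum over $t$ and take expectations. The linear terms total $-\sum_{s\in\mathcal R}p_s\mathbb E[S_s(T)]=O(1)$. The other terms total $O(1)$ by Lemma 3. This proves Proposition 2. ∎

## Appendix D: Proof of Theorem 3 (Single-Pair Regret)

By Lemma 1 and Proposition 1, it suffices to prove
$$\mathbb E\Big[\sum_tV(b(t))+C_BW-C^*(T)\Big]\le O(\log T).\tag{15}$$
We may assume $T>t_0$ and $\lambda>0$.

Program (3) is now a single-commodity flow problem, in which $z_i$ is an uncapacitated arc from $i$ to $d$. In a spanning-tree basis, each tree arc carries $0$ or $\pm b$, plus a signed sum of capacities of non-tree arcs. An optimal basis stays optimal while it is feasible, and its feasibility can change only at points of $\mathcal B$. Hence $V$ is affine on every interval whose interior misses $\mathcal B$.

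Let $M(t):=\sum_{t'\le t}(a(t')-\lambda)$. Let $\mathcal A$ be the event that
$$|M(t)-M(t')|\le\sqrt{h(t-t')}\qquad\text{for all }0\le t'<t\le T.$$
The right side is at most $h+(t-t')/4$. By Hoeffding's inequality, $\mathbb P[\bar{\mathcal A}]\le2T^{-2}$.

*Case 1: $\lambda\notin\mathcal B$.* The instance is regular. On $\mathcal A$, the test fails once $t\ge t_0$ and $2\sqrt{h/t}<\mathrm{dist}(\lambda,\mathcal B)$. The switching time $\tau$, capped at $T$, therefore has mean $O(\log T)$. The first $\tau$ slots contribute $O(\tau)$ to $\sum_t[V(b(t))-V(\lambda)]$ and to $W$.

Since $\tau$ is a stopping time, the later arrivals are again i.i.d. By Propositions 2 and 3, they contribute at most $O(1)$ in expectation. Theorem 1 now gives (15).

*Case 2: $\lambda\in\mathcal B$.* Then $\lambda\ge1$. Let $p_0\le p_1$ be the slopes of $V$ on $[\lambda-1,\lambda]$ and $[\lambda,\lambda+1]$. Define
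$$I:=\max_{0\le t\le T}(-M(t)),\qquad\Gamma:=TV(\lambda)+p_1M(T)+(p_1-p_0)I.$$
We show that $\Gamma$ bounds the benchmark from below and that the policy nearly attains it.

**Lemma 4.** For every arrival sequence, $C^*(T)\ge\Gamma$.

*Proof:* By linear programming duality, for $b\ge0$,
$$V(b)=\max\{b\phi_o-\Psi(\phi):\ \phi_d=0,\ \phi_i\le C_B\ \forall i\},\qquad\Psi(\phi):=\sum_{(i,j)\in\mathcal E,\ i\ne d}u_{ij}(\phi_i-\phi_j-c_{ij})^+.$$
Take maximizers $\phi^0$ and $\phi^1$ at $b=\lambda-\frac12$ and $b=\lambda+\frac12$. Each defines a supporting line at an interior point of an affine piece of $V$. Hence $\phi^0_o=p_0$ and $\phi^1_o=p_1$, and both are optimal at $\lambda$.

A convex function of $\phi_i-\phi_j$ is submodular, so $\Psi$ is submodular. The coordinatewise minimum and maximum of $\phi^0$ and $\phi^1$ are therefore also optimal at $\lambda$. Replacing the pair by these, we may assume $\phi^0\le\phi^1$.

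For any schedule and either potential $\phi$, the transmission cost in slot $t$ is at least
$$\sum_{(i,j)}(\phi_i-\phi_j)\tilde\mu_{ij}(t)-\Psi(\phi)=V(\lambda)+\phi_o(a(t)-\lambda)+\phi\cdot(Q(t)-Q(t+1)),$$
where we used (1). Fix $\tau\in\{0,\dots,T\}$, and use $\phi^0$ for $t\le\tau$ and $\phi^1$ afterwards. The total cost is at least
$$TV(\lambda)+p_1M(T)-(p_1-p_0)M(\tau)+(\phi^1-\phi^0)\cdot Q(\tau+1)+(C_B\mathbf 1-\phi^1)\cdot Q(T+1).$$
The last two terms are nonnegative. Maximizing over $\tau$ proves the lemma. ∎

The demands are bounded, so $\bar{\mathcal A}$ contributes $O(1)$ to (15). On $\mathcal A$, we have $\beta=\lambda$ and the test never fails. Call a slot after $t_0$ *slow* if its demand is $\lambda-1$, and *fast* if its demand is $\lambda+1$. Three facts hold on $\mathcal A$.

1. *$X(t)\ge-h-2$ for all $t\ge t_0$.* If $X(t)<0$, let $t'<t$ be the last time with $X(t')\ge0$, and put $w=t-t'$. Slots $t'+2,\dots,t$ are slow. Hence $X(t)\ge-h-w/4+(w-1)-1\ge-h-2$.

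2. *$X(T)\le2h+3$.* Suppose $X(T)>h+1$. Let $t'$ be the last time at which $X$ does not exceed the upper threshold in (7), and put $w=T-t'$. Slots $t'+2,\dots,T$ are fast. Hence $X(T)\le(h+1+w/2)+(h+w/4)-(w-1)+1\le2h+3$.

3. *No slow slot comes after a fast slot.* If $t'+1$ is the latest fast slot up to time $t$, then $X(t)>h+1+(T-t')/2-1-h-(t-t')/4\ge0$. So slot $t+1$ is not slow.

Let $L_0$ and $L_1$ be the numbers of slow and fast slots. If $t+1$ is the last slow slot, Fact 3 gives
$$0>X(t)=M(t)-M(t_0)+L_0-1.$$
Thus $L_0\le I+O(\log T)$, which also holds if there is no slow slot. By Facts 1 and 2,
$$L_1=M(T)-M(t_0)+L_0-X(T)=M(T)+L_0+O(\log T).$$
Therefore
$$\sum_tV(b(t))\le TV(\lambda)+p_1L_1-p_0L_0\le\Gamma+O(\log T).$$
Facts 1 and 2 also give $W\le a_{\max}t_0+3h+5=O(\log T)$. With Lemma 4, this proves (15). ∎

## Appendix E: Proof of Theorem 4 (Cost of Learning)

We follow the change-of-measure method of [4]. Assume without loss of generality that $\alpha\ge1/2$. Let $F:=\sum_{t,k}\mu_{ek}(t)$, and let $N$ be the number of observations of $e$. A packet policy has $F\ge\min\{1,u_e\}N$.

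The feasible set of (3) is a polytope, and no optimal vertex uses $e$. So there is $\gamma\in(0,\kappa)$ such that lowering $c_e$ by $\gamma$ leaves $V(\lambda)$ unchanged. Applying Theorem 1 with these costs to the same trajectories gives $\mathbb E[C^\pi(T)-\gamma F]\ge TV(\lambda)$. By Corollary 1,
$$R^\pi(T)\ge\gamma\,\mathbb E[F]-O(1).\tag{16}$$

Use primes for the modified instance. Let $\Lambda:=V(\lambda)-V'(\lambda)>0$ and $\mathcal A:=\{F\le\Lambda T/(2\kappa)\}$. On any trajectory, the modified cost is $C'=C^\pi(T)-\kappa F$.

By Theorem 1, $C'-TV'(\bar a)$ is always nonnegative. On $\mathcal A$, it is at least
$$T\big(V(\bar a)-V'(\bar a)\big)-\Lambda T/2\ge\Lambda T/2-2C_BT\|\bar a-\lambda\|_1.$$
Its mean under $\mathbb P'$ is $O(T^\alpha)$, by the hypothesis, Corollary 1 and Jensen's inequality. Since $\mathbb E'\|\bar a-\lambda\|_1=O(T^{-1/2})$, we get $\mathbb P'[\mathcal A]=O(T^{\alpha-1})$.

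If $\mathbb E[F]\ge\sqrt T$, then (16) suffices. Otherwise, Markov's inequality gives $\mathbb P[\bar{\mathcal A}]=O(T^{-1/2})$. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')=\kappa^2\mathbb E[N]/(2\sigma^2)$. The Bretagnolle–Huber inequality [16, Theorem 14.2] states that
$$\mathbb P[\bar{\mathcal A}]+\mathbb P'[\mathcal A]\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$
Hence $\mathbb E[N]\ge2\sigma^2\kappa^{-2}(1-\alpha)\log T-O(1)$, and (16) completes the proof. ∎

## Appendix F: Proof of Theorem 5 (Cost of Causality)

When node 1 runs short of packets, one of its two cheap edges must idle. We show that the right choice depends on later arrivals at node 2.

Let $\tau:=\lfloor T/2\rfloor$, $\theta:=\sqrt T$ and $\varepsilon:=1/(100C_B)$. Let $M_i(t)$ be the centered cumulative arrivals at node $i$. Let $\mathcal A$ be the event that, for all $t\le\tau$,
$$|M_1(t)+\theta t/\tau|\le\varepsilon\theta,\qquad|M_2(t)-\theta t/\tau|\le\varepsilon\theta.$$
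For $\omega\in\{0,1\}$, let $\mathcal A_\omega$ be the event that, for all $\tau\le t\le T$,
$$|M_1(t)-M_1(\tau)|\le\varepsilon\theta,\qquad\Big|M_2(t)-M_2(\tau)+\omega\theta\frac{t-\tau}{T-\tau}\Big|\le\varepsilon\theta.$$
Brownian motion stays within any fixed distance of a given linear path from the origin with positive probability. By Donsker's theorem, each of these three events therefore has probability at least some $q>0$ for all large $T$.

*The benchmark.* On $\mathcal A\cap\mathcal A_\omega$, plan full capacity on $(1,2)$, $(2,d)$ and $(1,d)$, with one exception. During the first $\tau$ slots, reduce the rate by $\theta/\tau$ on $(1,2)$ if $\omega=0$, and on $(1,d)$ if $\omega=1$.

At each of nodes 1 and 2, cumulative arrivals plus planned inflow minus planned outflow stay at least $-2\varepsilon\theta$ and end at most $2\varepsilon\theta$. By (8), each terminal backlog is at most $4\varepsilon\theta+O(1)$. Hence
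$$C^*(T)\le T/2-\omega\theta/2+8C_B\varepsilon\theta+O(1).\tag{17}$$

*A causal policy.* Let $I$ be the capacity of $(1,d)$ not used by real packets in the first $\tau$ slots. The total real traffic $F$ on this edge is at most $T-I$.

On $\mathcal A\cap\mathcal A_0$, at least $3T-4\varepsilon\theta$ packets arrive, and at most $2T$ are delivered over $(2,d)$. Every packet delivered over neither $(1,d)$ nor $(2,d)$ costs at least 1. So
$$C^\pi(T)\ge F/2+(T-4\varepsilon\theta-F)\ge T/2+I/2-4\varepsilon\theta.\tag{18}$$

On $\mathcal A\cap\mathcal A_1$, the first $\tau$ slots cost at least $(\tau-I)/2$. Afterwards, at least $2(T-\tau)-\varepsilon\theta$ packets arrive at node 1, and at most $T-\tau$ leave over $(1,2)$. Each of the others costs at least $1/2$, whether it leaves or stays. So
$$C^\pi(T)\ge T/2-I/2-\varepsilon\theta.\tag{19}$$

Now consider the event
$$\big(\mathcal A\cap\{I\ge\theta/2\}\cap\mathcal A_0\big)\cup\big(\mathcal A\cap\{I<\theta/2\}\cap\mathcal A_1\big).$$
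By causality, $\mathcal A$ and $I$ are jointly independent of the arrivals after slot $\tau$. This event therefore has probability at least $q^2$. On it, (17)–(19) give
$$C^\pi(T)-C^*(T)\ge\theta/4-12C_B\varepsilon\theta-O(1)\ge\theta/8$$
for large $T$. The difference is nonnegative everywhere else, so $R^\pi(T)\ge q^2\sqrt T/8$. ∎

## References

[1] S. Chadaga and E. Modiano, "Drift plus optimistic penalty – A learning framework for stochastic network optimization," arXiv:2509.03762, 2025.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

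[5] X. Fu and E. Modiano, "Optimal routing to parallel servers with unknown utilities—Multi-armed bandit with queues," *IEEE/ACM Trans. Netw.*, 2023.

[6] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf, "Learning payoffs while routing in skill-based queues," *Stochastic Systems*, 2026.

[7] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015.

[8] A. Flajolet and P. Jaillet, "Logarithmic regret bounds for bandits with knapsacks," arXiv:1510.01800, 2015.

[9] R. Kumar and R. Kleinberg, "Non-monotonic resource utilization in the bandits with knapsacks problem," *NeurIPS*, 2022.

[10] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, 2011.

[11] S. Kerimov, I. Ashlagi, and I. Gurvich, "Dynamic matching: Characterizing and achieving constant regret," *Management Science*, 2024.

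[12] C. Maglaras, "Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality," *Ann. Appl. Probab.*, 2000.

[13] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[14] M. Simchowitz and K. Jamieson, "Non-asymptotic gap-dependent regret bounds for tabular MDPs," *NeurIPS*, 2019.

[15] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*. Univ. of North Carolina Press, 1969.

[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.
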